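# Extrapolation Not Dilution: On the Interaction between Data Mixing and the CLIP Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. observed that mixing pre-training sources dilutes the robustness of the best source, and proved this in a binary model for a learner that averages its samples. We ask which training objectives obey this law, and whether CLIP's own objective is one of them. In the Gaussian case of their model, we show that every objective that is monotone in the training margins obeys it. This holds at every sample size, without convexity, and with data filtering. The CLIP loss does not obey it. We compute the limiting accuracies of linear CLIP trained by gradient descent, and find a sharp sample size beyond which adding a *less* robust source makes the model *more* robust than either source. At low noise, CLIP selects the point of the affine hull of the source means that is closest to the origin. It therefore discards the directions in which the sources differ, without seeing source labels. This conclusion also holds with a continuum of captions.

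## 1 Introduction

A pre-training set is usually assembled from several sources, and one would like to predict its robustness from theirs. Nguyen et al. [1] studied this problem for CLIP [2]. In their experiments, the robustness of a mixture falls between that of its components, and an ensemble of single-source models predicts it well. They recommend scoring each source separately and favoring the best ones.

Their theory supports this advice, but it assumes that the trained classifier is centered at the average of the source means. No contrastive loss appears in it. This leaves three questions: (*i*) Which learners dilute robustness? (*ii*) Is the CLIP loss among them? (*iii*) If not, what does it learn from a mixture?

An example shows the answers. Let the first coordinate be a core feature and the second a spurious feature whose sign flips at test time. Take two sources with means $(3,1)$ and $(3,2)$. Robustness is measured by the slope relating the two test accuracies, with slope $1$ meaning that the shift has no effect. The sources have slopes $1/2$ and $1/5$, and the theory of [1] predicts $1/3$ for an equal mixture.

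In high dimension, logistic regression, support vector machines and the image-to-text half of the CLIP loss all stay in $[1/5,1/2]$, whatever the mixture. The full CLIP loss gives slope
$$\frac{1+q}{3+q},\qquad q=\frac{\text{samples per source}}{\text{dimension}\times\text{noise variance}},$$
when there are fewer samples than dimensions. This starts at $1/3$, passes the better source at $q=1$, and tends to $1$.

The cause is the text-to-image half of the loss. Images with the same or similar captions compete with each other, so the loss pushes their scores to be equal. Equal scores on the two sources require zero weight on the spurious feature.

**Paper outline.** Section 2 covers earlier work and Section 3 fixes the model. Section 4 proves dilution for monotone objectives. Section 5 finds the threshold at which CLIP stops diluting, and Section 6 identifies its low-noise limit. Section 7 discusses consequences and limitations. Proofs are in Appendix A.

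## 2 Background & Related Work

**Effective robustness and mixing.** Accuracies on two related test sets often lie on a line after a probit transform [3, 4]. Experiments attribute the position of this line mainly to the training data [5]. Linear or monotone relations have been derived for random features [6] and for convex ridge-regularized learners [7], with one training distribution.

The closest results to ours are Theorems 2 and 3 of [1], which treat mixing and filtering for averaging estimators. Wu et al. [8] show that a mixture can have a better regression scaling law than either component when their covariance spectra differ. Our sources all have isotropic noise, and our effect comes from the objective.

**Contrastive losses.** Xue et al. [9] prove robustness gains for a linearized contrastive loss with rich captions, and find no gain when captions are only labels. In our binary model that loss is monotone, so it dilutes. The softmax loss gives a gain even with label-only captions. Gao et al. [10] study the loss floor and gradient bias caused by overlapping captions, in connection with training failures.

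**Implicit bias.** Gradient descent on the logistic loss finds the maximum-margin direction [11]. Thrampoulidis [12] shows that next-token prediction adds equality constraints to the margin problem. Our Theorem 2(a) is the analogue for CLIP, and its proof uses the method of Ji et al. [13].

Equal-margin classifiers also arise as data piling [14] and under batch normalization [15]. Their risk for a single Gaussian source is known [16], and their relation to affine hulls is classical [17]. Wang et al. [18] remove differences between environment means explicitly, using environment labels. To our knowledge, neither the general dilution law nor its failure for CLIP has been shown before.

## 3 Setup

**Data.** We use the Gaussian case of the model in [1].

**Assumption 1** (Sources). There are $K$ sources. Source $k$ contributes $n_k$ samples $x=y\theta_k+\sigma_k z$, where $y$ is uniform on $\{\pm1\}$, $z\sim\mathcal N(0,I_d)$ and $\sigma_k>0$. All labels and noise vectors are independent, and $n=\sum_k n_k$.

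We write $a_i=y_ix_i$ and call $m_i(w)=\langle w,a_i\rangle$ the *margin* of sample $i$.

**Evaluation.** The reference and shifted test distributions have the same form. Let $b_1$ and $b_2$ be their mean vectors divided by their noise levels. The classifier $\operatorname{sign}\langle w,x\rangle$ then has probit accuracies and slope
$$Z_j(w):=\Phi^{-1}(\mathrm{Acc}_j(w))=\frac{\langle b_j,w\rangle}{\|w\|},\qquad \mathrm{Slope}(w):=\frac{Z_2(w)}{Z_1(w)}=\frac{\langle b_2,w\rangle}{\langle b_1,w\rangle}.$$

**Model.** The image encoder is $x\mapsto\langle w,x\rangle$, and the caption of sample $j$ is embedded as $y_j$. The logit of image $i$ with caption $j$ is $s_{ij}=y_j\langle w,x_i\rangle=y_iy_jm_i$. For a batch size $2\le B\le n$, the CLIP loss is
$$L=\mathbb E\Big[\log\sum_{j\in I}e^{s_{ij}-s_{ii}}+\log\sum_{j\in I}e^{s_{ji}-s_{ii}}\Big],\tag{1}$$
where $I$ is a uniform $B$-subset of the samples and $i$ is uniform in $I$. The two terms are the image-to-text and text-to-image halves.

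The loss is convex in $w$ and has a Lipschitz gradient. *Gradient descent* means descent on (1) with a constant step size at most the inverse of that Lipschitz constant.

## 4 Monotone Objectives Always Dilute

In this section we also allow the filters of [1].

**Assumption 2** (Filtering). Source $k$ may be filtered by a fixed model $f_k\in\mathbb R^d$. This multiplies the density of $a=yx$ by $h_k(\langle a,f_k\rangle)$ and renormalizes it, where $h_k:\mathbb R\to[0,1]$ is non-decreasing and accepts with positive probability. The source means and filter models are called the *ingredients*. There are $M$ ingredients, and each has $Z_1>0$.

**Assumption 3** (Monotone learner). The learner minimizes $F(m_1(w),\dots,m_n(w),\|w\|)$, where $F$ is Borel, takes values in $(-\infty,\infty]$, and is non-increasing in each margin. It may depend on the labels and source identities. Almost surely, the objective is lower semicontinuous, has bounded sublevel sets, and has a unique minimizer $\hat w\ne0$.

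The averaging estimator is the case $F=\|w\|^2/2-\frac1n\sum_i m_i$. Other examples are the hard-margin SVM and, with weight decay, logistic regression, worst-source risk minimization and the image-to-text half of (1). Non-convex losses are covered whenever the minimizer is unique.

**Theorem 1** (Universality of dilution). *Under Assumptions 1–3, let $s_-$ and $s_+$ be the smallest and largest slopes of the ingredients. For every $n$ and $\varepsilon>0$, with probability at least $1-4e^{-(d-M-2)\varepsilon^2/8}$,*
$$s_-Z_1(\hat w)-\varepsilon\|b_2-s_-b_1\|\;\le\;Z_2(\hat w)\;\le\;s_+Z_1(\hat w)+\varepsilon\|b_2-s_+b_1\|.$$

The proof is in Appendix A.1. It couples the data to a dataset with no signal in one direction, and applies concentration on the sphere to the sublevel sets of the objective.

*Remark 1. Accuracy on the line.* For one unfiltered source, $s_-=s_+$. All monotone learners then lie on one line, up to an error $O(d^{-1/2})$ that is uniform in $n$ and in the training noise.

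Monotonicity is also necessary among the usual convex losses.

**Proposition 1.** *Let $\ell$ be convex and differentiable with $\ell'(0)<0$, and let $\lambda>0$. The minimizer of $\sum_i\ell(m_i)+\lambda\|w\|^2/2$ satisfies the conclusion of Theorem 1 for all sources and test pairs if and only if $\ell$ is non-increasing.*

See Appendix A.2 for the proof.

## 5 Combining Data Sources under the CLIP Loss

From here on the sources are unfiltered.

### 5.1 CLIP Equalizes Margins

The text-to-image half is not monotone: raising one image's margin hurts every other image with the same caption. Define
$$w_{\rm eq}=\arg\min\big\{\|w\|:\ m_i(w)=c_{y_i}\text{ for all }i,\text{ for some }c_+,c_-\ge1\big\}.$$

**Theorem 2** (Implicit bias). *Suppose $x_1,\dots,x_n$ are linearly independent and both labels occur. For every batch size:*

*(a) Gradient descent converges in direction to $w_{\rm eq}$.*

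*(b) Replace $s_{ij}$ by $\beta$ times the cosine between $(\langle w,x_i\rangle,1)$ and $(y_j,0)$, and add a fixed weight decay $\lambda\|w\|^2$ with $\lambda>0$. As $\beta\to\infty$, the minimizers converge in direction to $w_{\rm eq}$.*

The proof is in Appendix A.4. Part (b) covers normalized embeddings at low temperature, with the constant coordinate playing the role of a modality gap [19].

### 5.2 Input Mixing Has a Sharp Threshold

**Assumption 4** (Proportional regime). The $\sigma_k$ are fixed, and $\theta_k,b_1,b_2$ are fixed vectors supported on the first $d_0$ coordinates. As $d\to\infty$, $n/d\to\alpha^2$ with $\alpha>0$, and $n_k/n\to p_k>0$. The batch size may vary arbitrarily with $d$. We write $\hat w$ for the limiting direction of gradient descent.

**Theorem 3** (Limiting accuracies). *Under Assumptions 1 and 4 with $\alpha<1$, put $q_k=\alpha^2p_k/\sigma_k^2$, and let $v_*$ minimize*
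$$Q(v)=\|v\|^2+\sum_k q_k\big(1-\langle\theta_k,v\rangle\big)^2 .$$
*Then, in probability,*
$$Z_j(\hat w)\to\sqrt{\frac{1-\alpha^2}{Q(v_*)}}\;\langle b_j,v_*\rangle,\qquad j=1,2.$$

**Corollary 1** (Threshold for dilution). *For two sources, $v_*$ is a positive multiple of*
$$\Big(\frac1{q_2}-\langle\theta_2,\theta_1-\theta_2\rangle\Big)\theta_1+\Big(\frac1{q_1}-\langle\theta_1,\theta_2-\theta_1\rangle\Big)\theta_2 .$$
*Suppose $\theta_1,\theta_2,v_*$ all have $Z_1>0$, and $\mathrm{Slope}(\theta_1)>\mathrm{Slope}(\theta_2)$. The limiting slope of the mixture exceeds that of both sources if and only if*
$$\lim\frac{n_1}{d}\,\langle\theta_1,\theta_2-\theta_1\rangle>\sigma_1^2.\tag{2}$$
*It is below that of both sources if and only if (2) holds with the indices exchanged.*

Both statements are proved in Appendix A.5.

Condition (2) involves neither the size nor the noise level of the second source. Once it holds, that source receives a negative weight, and adding it in any proportion allowed by $\alpha<1$ improves the slope.

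The example of Section 1 has $\theta_1=(3,1)$, $\theta_2=(3,2)$, $b_1=(1,1)$, $b_2=(1,-1)$ and $q_1=q_2=q$. Corollary 1 gives $v_*\propto(2+q,1)$, whose slope is $(1+q)/(3+q)$.

*Remark 2. Small datasets recover the averaging model.* As $\alpha\to0$ with equal noise levels, $v_*$ aligns with $\sum_kp_k\theta_k$, as assumed in [1]. For larger $\alpha$ its direction moves. A mixture therefore need not have one line that is valid at all sample sizes.

*Remark 3. The gain can be one of absolute accuracy.* In the example, every classifier has $Z_1^2+Z_2^2\le2$. Theorem 1 then limits monotone learners to $Z_2\le\sqrt{2/5}+o(1)$, with any amount of data. For CLIP, $Z_2\to\sqrt{1-\alpha^2}$ as $q\to\infty$, which is larger whenever $\alpha^2<3/5$.

### 5.3 Output Mixing

Consider a logit ensemble of linear models with $Z_1>0$ and non-negative weights. Its slope is a weighted average of their slopes. By Theorem 3 with $K=1$, CLIP trained on source $k$ alone has limiting slope $\mathrm{Slope}(\theta_k)$. So beyond the threshold (2), no such ensemble of single-source models reproduces input mixing.

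## 6 Low-Noise Mixtures Select the Affine Hull

**Assumption 5** (Low noise). The noise levels are $\sigma_k=\sigma\tau_k$, with fixed $\tau_k>0$. The affine hull of $\theta_1,\dots,\theta_K$ does not contain the origin, and $\theta_{\rm aff}$ is its point of least norm.

The vector $\theta_{\rm aff}$ is orthogonal to all differences $\theta_k-\theta_l$ and does not depend on the mixing proportions.

### 6.1 Binary Captions

The failure of dilution does not require overparameterization.

**Theorem 4.** *Under Assumptions 1, 4 and 5, let $\alpha\ne1$ and $Z_1(\theta_{\rm aff})>0$. There are $C,\sigma_0>0$, independent of the batch size, such that for every $\sigma<\sigma_0$,*
$$\lim_{d\to\infty}\mathbb P\big(|\mathrm{Slope}(\hat w)-\mathrm{Slope}(\theta_{\rm aff})|\le C\sigma\big)=1 .$$

The proof is in Appendix A.6.

*Remark 4. Sources of equal strength.* Condition (2) forces $\|\theta_2\|>\|\theta_1\|$, but with three sources the norms can be equal. Take means $(3,\cos\varphi,\sin\varphi)$ for $\varphi\in\{0,\pm\pi/4\}$, with $b_1=(1,1,0)$ and $b_2=(1,-1,0)$. Each source has slope below $0.62$, while $\theta_{\rm aff}=(3,0,0)$ has slope $1$.

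### 6.2 A Continuum of Captions

Exactly repeated captions are not needed either.

**Assumption 6** (General captions). A caption embedding $t$ is drawn from any distribution with full support on the unit sphere of $\mathbb R^r$. Independently, source $k$ is drawn with probability $p_k>0$. The image is $x=\theta_kt^\top+\sigma_kG\in\mathbb R^{d\times r}$, where $G$ is an independent standard Gaussian matrix. The encoder is an arbitrary linear map $W:\mathbb R^{d\times r}\to\mathbb R^r$, and $s_{ij}=\langle Wx_i,t_j\rangle$. Let $L_\sigma(W)$ be the expected loss (1) on a batch of $B\ge2$ independent pairs.

For $r=1$ and uniform $t$, this is the binary model. If the caption distribution has no atoms, no two captions coincide almost surely.

**Theorem 5.** *Under Assumptions 5 and 6, $L_\sigma$ has a minimizer for each $\sigma>0$. As $\sigma\to0$, the minimizers converge in direction to the encoder $x\mapsto x^\top\theta_{\rm aff}$.*

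The proof is in Appendix A.7.

Up to scale, an encoder $x\mapsto x^\top w$ maps an image from test distribution $j$ to $Z_j(w)\,t+g$, with $g$ standard Gaussian. Zero-shot accuracy on a finite set of prompts is therefore an increasing function of $Z_j(w)$. In both of our examples, the mixture is thus unaffected by the shift in the limit, while every single-source model loses accuracy.

## 7 Conclusion

In the model of [1], dilution holds for all monotone objectives and can fail for the CLIP loss. Within this model, three things follow for dataset design:

- With a monotone objective, mixing and filtering cannot beat the slope of the best ingredient.
- With the CLIP loss, a source cannot be valued in isolation. A less robust source can reveal which features to discard.
- Small-scale runs and ensembles can both indicate dilution for a mixture that beats every source at a larger scale.

### 7.1 Limitations

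Our results concern linear encoders, fixed caption embeddings, isotropic Gaussian noise and training to convergence. We ran no experiments, and the results do not contradict the measurements in [1].

The threshold is exact only for $\alpha<1$. For $\alpha>1$ we prove that dilution can fail at low noise, but do not locate the transition. Theorem 5 concerns the population loss. Cosine normalization is treated only in the setting of Theorem 2(b).

### 7.2 Future Research Directions

- *Separating the two halves of the loss.* Training deep encoders on a mixture with and without the text-to-image term would test the mechanism directly.
- *Sample size with rich captions.* Theorem 5 relies on nearly equal captions sharing a batch. The amount of data this requires is open.

## A Proofs of the Results

### A.1 Proof of Theorem 1

We use Lévy's inequality [20, Chapter 2]: a 1-Lipschitz function on $S^{N-1}$ exceeds its median by $t$ or more on a set of uniform measure at most $e^{-(N-2)t^2/2}$. The same bound holds below the median.

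Assume $d>M+2$, since otherwise there is nothing to prove. Let $u$ be a unit vector whose inner product with every ingredient is non-negative. We show that
$$\mathbb P\big(\langle u,\hat w\rangle<-\varepsilon\|\hat w\|\big)\le2\eta,\qquad \eta:=e^{-(d-M-2)\varepsilon^2/8}.\tag{3}$$
The theorem follows by taking $u$ along $s_+b_1-b_2$ and along $b_2-s_-b_1$. If either vector is zero, the corresponding inequality is trivial.

**Removing the signal along $u$.** Write $a_i=a_i^\perp+t_iu$ with $a_i^\perp\perp u$, and let $k$ be the source of sample $i$. Given $a_i^\perp$, the density of $t_i$ relative to $\mathcal N(0,\sigma_k^2)$ is proportional to
$$e^{t\langle u,\theta_k\rangle/\sigma_k^2}\;h_k\big(t\langle u,f_k\rangle+\langle a_i^\perp,f_k\rangle\big),$$
with $h_k=1$ for an unfiltered source. This is non-decreasing in $t$. Hence the conditional distribution function $G_i$ of $t_i$ satisfies $G_i(t)\le\Phi(t/\sigma_k)$.

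It follows that $g_i=\Phi^{-1}(G_i(t_i))$ is standard normal, is independent of $a_i^\perp$, and satisfies $\sigma_kg_i\le t_i$. Define the null samples $a_i^\circ=a_i^\perp+\sigma_kg_iu$.

Let $S$ be the span of $u$ and the ingredients, and put $V=\mathbb Ru\oplus S^\perp$, so that $\dim V\ge d-M$. The projection of $a_i^\circ$ on $V$ is a centered isotropic Gaussian, independent of its other components and of the labels. So the law of the null dataset is invariant under orthogonal maps of $V$.

**Comparing objectives.** Let $F(w)$ and $F^\circ(w)$ be the objectives on the real and null data. Each real margin equals the null margin plus a non-negative multiple of $\langle u,w\rangle$. Therefore $F^\circ\ge F$ on $\{\langle u,w\rangle\ge0\}$, and $F^\circ\le F$ on its complement.

For each rational $s$ for which the set below is non-empty, define on the unit sphere of $V$
$$H_s(e)=\sup\big\{\langle e,w\rangle/\|w\|:\ w\ne0,\ F^\circ(w)\le s\big\}.$$
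These functions are 1-Lipschitz and non-decreasing in $s$.

Suppose the event in (3) occurs. By compactness and uniqueness, the infimum of $F$ on $\{\langle u,w\rangle\ge0\}$ exceeds $F(\hat w)$. Choose a rational $s$ strictly between them. Then $\{F^\circ\le s\}$ contains $\hat w$ and misses that half-space. So $e=u$ satisfies
$$H_s(e)\le0\quad\text{and}\quad H_s(-e)>\varepsilon\quad\text{for some }s.\tag{4}$$

**Concentration.** By invariance, the probability of (4) is unchanged if $u$ is replaced by an independent uniform unit vector $e\in V$. Fix the null data and the labels, and split the levels $s$ into two groups.

- If the median of $H_s$ is at most $\varepsilon/2$, then $\{e:H_s(-e)>\varepsilon\}$ has measure at most $\eta$.
- Otherwise, $\{e:H_s(e)\le0\}$ has measure at most $\eta$.

Within each group the sets form a countable nested family, so their union also has measure at most $\eta$. The two unions cover (4), which proves (3). ∎

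### A.2 Proof of Proposition 1

If $\ell$ is non-increasing, Assumption 3 holds and Theorem 1 applies.

Otherwise $\ell'(t_0)>0$ for some $t_0>0$. The function $J(w)=\ell(w_1)+\lambda\|w\|^2/2$ is minimized at $ce_1$ for some $c>0$. Take $\theta_1=e_1$ and $\theta_2=(t_0/c)e_1+e_2$, with one noiseless sample from each.

The convex function $\phi(s)=\min\{J(w):\langle w,\theta_2\rangle=s\}$ has its unique minimum at $t_0$. The optimal second margin $s_*$ minimizes $\phi+\ell$. If $\ell'(s_*)\le0$, then $s_*<t_0$, and $\phi+\ell$ has negative right derivative at $s_*$. This is impossible, so $\ell'(s_*)>0$. Stationarity gives $\hat w_2=-\ell'(s_*)/\lambda<0$.

Take $b_1=e_1$ and $b_2=e_1/2-e_2$. Then $s_+=1/2$, and $Z_2-s_+Z_1=-\hat w_2/\|\hat w\|$ is a positive constant independent of $d$. The minimizer is continuous in the data. So for every $d$, at small enough noise, half of this gap remains with probability at least $1/2$. This contradicts the bound for large $d$. ∎

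### A.3 Bounds on the CLIP Loss

For $i\in I$, let $P$ be the members of $I$ with label $y_i$, including $i$. Put $N=I\setminus P$ and $\omega=|N|/|P|$. Subtracting the constant $2\,\mathbb E\log|P|$ from (1) leaves $\mathcal E=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\mathbb E\log(1+\omega e^{-2m_i}),\qquad 
\mathcal E_2=\mathbb E\log\frac{\sum_{j\in P}e^{m_j-m_i}+\sum_{j\in N}e^{-m_j-m_i}}{|P|}.$$
We regard $\mathcal E$ as a function of either $m$ or $w$. Let $n_\pm>0$ be the class sizes, let $\operatorname{avg}$ denote the average over samples, and put $\psi(t)=\log\cosh(t/2)$.

**Lemma 1.** *For every batch size and every $m\in\mathbb R^n$:*

*(a)* $\displaystyle \mathcal E\ge\frac1{n^2}\sum_{i,j:\,y_i=y_j}\psi(m_i-m_j)+\frac1{2n^2}\sum_in_{-y_i}\log(1+e^{-2m_i})$.

*(b)* $\displaystyle \mathcal E\le\log\operatorname{avg}(2\cosh m_i)-\operatorname{avg}m_i+\operatorname{avg}\Big(\frac{n_{-y_i}}{n_{y_i}}e^{-2m_i}\Big)$.

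*(c) If the margins are constant on each class and at least $R$, then $\mathcal E\le2e^{-2R}$.*

*Proof.* (a) Drop the sum over $N$ from $\mathcal E_2$. A class $P$ of the batch then contributes $\frac{|P|}B(\log\operatorname{avg}_Pe^{m}-\operatorname{avg}_Pm)$, which is zero if $|P|=1$.

For $|P|\ge2$, $\operatorname{avg}_Pe^m$ is the average of $e^{(m_i+m_j)/2}\cosh\frac{m_i-m_j}2$ over ordered pairs $i\ne j$ in $P$. By concavity of the logarithm, the contribution is at least $\frac1{B(B-1)}\sum_{i\ne j\in P}\psi(m_i-m_j)$. A given pair lies in $I$ with probability $\frac{B(B-1)}{n(n-1)}$, which gives the first term.

For the second term, use $\log(1+\omega x)\ge\frac{\omega}{1+\omega}\log(1+x)$ for $x\ge0$, together with
$$\mathbb E\Big[\frac\omega{1+\omega}\,\Big|\,i\Big]=\frac{(B-1)\,n_{-y_i}}{B(n-1)}\ge\frac{n_{-y_i}}{2n}.$$

(b) Averaging over $i\in I$ first gives $\mathbb E[\omega\mathbf 1\{y_i=y\}]\le n_{-y}/n$. Hence $\mathbb E\omega\le1$ and, by symmetry within a class, $\mathbb E[\omega\mid i]\le n_{-y_i}/n_{y_i}$. With $\log(1+x)\le x$, this bounds $\mathcal E_1$ by the last term.

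The same averaging gives $\mathbb E\,|P|^{-1}\sum_Pe^{m_j}=\operatorname{avg}e^{m_j}$ and $\mathbb E\,|P|^{-1}\sum_Ne^{-m_j}\le\operatorname{avg}e^{-m_j}$. Jensen's inequality then bounds $\mathcal E_2$ by the first two terms.

(c) Both $\mathcal E_1$ and $\mathcal E_2$ are at most $\mathbb E\log(1+\omega e^{-2R})\le e^{-2R}$. ∎

### A.4 Proof of Theorem 2

By linear independence, the convex set defining $w_{\rm eq}$ is non-empty. Put $\gamma=1/\|w_{\rm eq}\|$ and $\bar u=\gamma w_{\rm eq}$. Lemma 1(c) gives $\mathcal E(R\bar u)\le2e^{-2\gamma R}$ for $R\ge0$.

Consider a sequence with $\|w\|\to\infty$ and $w/\|w\|\to e$, and margin vectors $m'=m(w)+O(1)$ with $\mathcal E(m')$ bounded. We claim that
$$\liminf\frac{\log\mathcal E(m')}{\|w\|}\ge-2\gamma,\quad\text{with strict inequality unless }e=\bar u.\tag{5}$$
By the first term of Lemma 1(a), differences of $m'$ within a class are bounded, so $m(e)$ is constant on each class. By the second term, the limit inferior is at least $-2\max(g,0)$, where $g=\min_im_i(e)$. If $g>0$, then $e/g$ is feasible for the problem defining $w_{\rm eq}$. So $g\le\gamma$, with equality only for $e=\bar u$. This proves (5).

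**(a)** Let $\Delta_t=w_{t+1}-w_t$. The standard guarantees for gradient descent on a smooth convex function give $\sum_t\|\Delta_t\|^2<\infty$ and $\mathcal E(w_t)\downarrow\inf\mathcal E=0$. Since $\mathcal E$ is positive and continuous, $\|w_t\|\to\infty$.

Fix $\varepsilon>0$. Applying (5) along subsequences shows that $\mathcal E((1+\varepsilon)\|w_t\|\bar u)\le\mathcal E(w_t)$ for all large $t$. By convexity, $\langle\Delta_t,(1+\varepsilon)\|w_t\|\bar u-w_t\rangle\ge0$. Hence
$$(1+\varepsilon)\langle\Delta_t,\bar u\rangle\ge\frac{\langle\Delta_t,w_t\rangle}{\|w_t\|}\ge\|w_{t+1}\|-\|w_t\|-\frac{\|\Delta_t\|^2}{2\|w_t\|}.$$
Summing gives $(1+\varepsilon)\langle w_t,\bar u\rangle\ge\|w_t\|-O(1)$. As $\varepsilon$ is arbitrary, $w_t/\|w_t\|\to\bar u$.

**(b)** Rescale the parameter by $\beta$. The objective becomes $\mathcal E(m')+\lambda\|w\|^2/\beta^2$, where $m_i'=m_i/\sqrt{1+m_i^2/\beta^2}$. At $w=2(\log\beta)w_{\rm eq}$ it is $O(\beta^{-2}\log^2\beta)$, by Lemma 1(c).

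A minimizer therefore has $\|w\|=O(\log\beta)$ and $\mathcal E(m')\to0$. It follows that $m'=m+o(1)$ and $\|w\|\to\infty$. Comparing with $\|w\|\bar u$, which has the same penalty, gives $\mathcal E(m')\le2e^{-2\gamma\|w\|+o(1)}$. By (5), every limiting direction is $\bar u$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

With probability tending to one, Theorem 2 applies, so it suffices to study $w_{\rm eq}$. Write $a_i=\theta_{k(i)}+\sigma_{k(i)}z_i$, where the $z_i$ are standard Gaussian and independent of the labels. Split $w=(v,w^\perp)$ and $z_i=(z_i^\parallel,z_i^\perp)$ after the first $d_0$ coordinates. Let $\Gamma$ have rows $z_i^\perp$.

The constraints $m_i=c_{y_i}$ read $\Gamma w^\perp=\zeta$, where
$$\zeta_i=\frac{c_{y_i}-\langle\theta_{k(i)},v\rangle}{\sigma_{k(i)}}-\langle z_i^\parallel,v\rangle .$$
For given $(v,c)$, the least value of $\|w\|^2$ is the quadratic form
$$Q_d(v,c)=\|v\|^2+\zeta^\top(\Gamma\Gamma^\top)^{-1}\zeta .$$

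If $A$ is an $n\times n$ standard Wishart matrix with $\nu\ge n$ degrees of freedom and $\zeta\neq0$ is independent of it, then $\|\zeta\|^2/(\zeta^\top A^{-1}\zeta)\sim\chi^2_{\nu-n+1}$ [21, Theorem 3.2.12]. Here $\nu=d-d_0$, so this ratio divided by $d$ tends to $1-\alpha^2$.

Write $c_\pm=\bar c\pm\Delta$. The law of large numbers gives
$$\|\zeta\|^2/d\to\alpha^2\|v\|^2+\sum_kq_k\big[(\bar c-\langle\theta_k,v\rangle)^2+\Delta^2\big].$$
So for each fixed $(v,c)$, in probability,
$$Q_d(v,c)\to Q_\infty(v,c):=\frac{\|v\|^2+\sum_kq_k\big[(\bar c-\langle\theta_k,v\rangle)^2+\Delta^2\big]}{1-\alpha^2}.$$

These are quadratic forms in $d_0+2$ variables, so their coefficients converge by polarization. As $Q_\infty$ is positive definite, the minimizers and minimum values over $\{c_\pm\ge1\}$ also converge.

Minimizing the numerator over $v$ gives $\bar c^2Q(v_*)+\Delta^2\sum_kq_k$, attained at $v=\bar cv_*$. The constraint is $\bar c\ge1+|\Delta|$, so the optimum has $\bar c=1$ and $\Delta=0$. Thus the first $d_0$ coordinates of $w_{\rm eq}$ tend to $v_*$, and $\|w_{\rm eq}\|^2\to Q(v_*)/(1-\alpha^2)$. This proves Theorem 3.

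For the corollary, stationarity gives $v_*=\pi_1\theta_1+\pi_2\theta_2$ with $\pi_k=q_k(1-\langle\theta_k,v_*\rangle)$. Equivalently,
$$\begin{pmatrix}q_1^{-1}+\|\theta_1\|^2&\langle\theta_1,\theta_2\rangle\\ \langle\theta_1,\theta_2\rangle&q_2^{-1}+\|\theta_2\|^2\end{pmatrix}\begin{pmatrix}\pi_1\\ \pi_2\end{pmatrix}=\begin{pmatrix}1\\1\end{pmatrix}.$$
The determinant is positive, and Cramer's rule gives the stated direction. Finally,
$$\mathrm{Slope}(v_*)-\mathrm{Slope}(\theta_1)=\pi_2\,\frac{\langle b_1,\theta_2\rangle}{\langle b_1,v_*\rangle}\big(\mathrm{Slope}(\theta_2)-\mathrm{Slope}(\theta_1)\big).$$
This is positive exactly when $\pi_2<0$, which is (2). Exchanging the indices gives the other claim. ∎

### A.6 Proof of Theorem 4

Let $U=\operatorname{span}(\theta_1,\dots,\theta_K)$ and $\theta^\sharp=\theta_{\rm aff}/\|\theta_{\rm aff}\|^2$. This is the unique vector of $U$ with $\langle\theta_k,\theta^\sharp\rangle=1$ for all $k$. Consequently,
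$$v\in U\ \text{ and }\ \langle\theta_k,v\rangle=1+O(\sigma)\text{ for all }k\quad\Longrightarrow\quad v=\theta^\sharp+O(\sigma).\tag{6}$$
Constants below do not depend on $\sigma$, $d$ or $B$.

If $\alpha<1$, then $Q(v_*)\le Q(\theta^\sharp)=\|\theta^\sharp\|^2$, and each $q_k$ has order $\sigma^{-2}$. Since $v_*\in U$, the claim follows from (6) and Theorem 3.

Now let $\alpha>1$. All estimates below hold with probability tending to one.

**A lower bound on the noise.** For $w\in\mathbb R^d$ and $\xi\in\mathbb R^{2K}$, put $D(w,\xi)=\operatorname{avg}|\langle z_i,w\rangle+\xi_{k(i),y_i}|$. We claim that for some constant $\delta>0$,
$$D(w,\xi)\ge\delta\|(w,\xi)\|\quad\text{for all }(w,\xi).\tag{7}$$
This is a bound of Kashin type [22], and we give the usual net argument.

Let $p=\min_kp_k$. Each source-label pair has at least $np/3$ samples, and the matrix with rows $z_i$ has norm at most $3\sqrt n$. In particular, $D$ is 4-Lipschitz. Put $\kappa=p/20$. For unit $(w,\xi)$ with $\|w\|\le\kappa$, we get $D\ge p\|\xi\|/3-3\kappa\ge p/6$.

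For a fixed unit vector with $\|w\|>\kappa$, condition on the labels. The $n$ variables inside $D$ have joint density at most $\kappa^{-n}$, and the $\ell_1$ ball of radius $5\delta n$ has volume at most $(10e\delta)^n$. So $\mathbb P(D\le5\delta)\le(10e\delta/\kappa)^n$.

These unit vectors have a $\delta$-net of size at most $(3/\delta)^{d+2K}$. Since $n/d\to\alpha^2>1$, the union bound tends to zero for a small enough $\delta<p/6$. The Lipschitz bound then gives (7).

By (7) and Lemma 1(a), $\mathcal E$ is coercive and $w\mapsto m(w)$ is injective. Since $\mathcal E_1$ is strictly convex in $m$, there is a unique minimizer $w$, and gradient descent converges to it.

**The margins are nearly equal.** Put $R=\log(1/\sigma)$. The margins of $R\theta^\sharp$ are independent Gaussians with mean $R$ and variance $O(\sigma^2R^2)$. Lemma 1(b) and the law of large numbers give
$$\mathcal E(w)\le\mathcal E(R\theta^\sharp)\le C(\sigma^2R^2+e^{-2R})\le C'\sigma^2R^2 .$$

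Let $c_y$ be the mean margin of $w$ on class $y$. Apply Jensen's inequality within each class to both terms of Lemma 1(a). Since $\psi$ is even and convex with $\psi(t)\ge t^2/10$ on $[0,1]$, for small $\sigma$ we obtain
$$\operatorname{avg}|m_i-c_{y_i}|=O(\sigma R),\qquad e^{-2c_y}=O(\sigma^2R^2).$$
In particular, $c_+\ge R/2$.

**Identifying the direction.** Set $\xi_{k,y}=(\langle\theta_k,w\rangle-c_y)/\sigma_k$. Then $m_i-c_{y_i}=\sigma_{k(i)}(\langle z_i,w\rangle+\xi_{k(i),y_i})$, so (7) gives $\|(w,\xi)\|=O(R)$. Therefore $\|w/c_+\|=O(1)$ and $\langle\theta_k,w/c_+\rangle=1+O(\sigma)$. By (6), the projection of $w/c_+$ on $U$ is $\theta^\sharp+O(\sigma)$.

The law of the data is invariant under orthogonal maps that fix $U$ pointwise, and the minimizer is unique. So the component of $w$ in $U^\perp$ has a uniformly distributed direction, and its contribution to $\langle b_j,w/c_+\rangle$ tends to zero in probability. Hence $\langle b_j,w/c_+\rangle=\langle b_j,\theta^\sharp\rangle+O(\sigma)$ for $j=1,2$. Taking the ratio proves the theorem. ∎

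### A.7 Proof of Theorem 5

Keep $U$ and $\theta^\sharp$ as above, and put $W^\sharp x=x^\top\theta^\sharp$. Let $\Pi$ be the orthogonal projection onto the matrices whose columns lie in $U$. The loss is Lipschitz in the logits, so $L_\sigma(W)$ is jointly continuous in $\sigma\ge0$ and $W$. Also,
$$L_\sigma(W)\ge H_\sigma(W):=\mathbb E(s_{12}-s_{11})_++\mathbb E(s_{21}-s_{11})_+ ,$$
and $H_\sigma$ is continuous and positively homogeneous in $W$.

**Existence.** Let $\sigma>0$ and $W\ne0$. Given the captions and sources, $s_{12}-s_{11}=\langle Wx_1,t_2-t_1\rangle$ is Gaussian. By full support, its variance is positive with positive probability. So $H_\sigma(W)>0$. Hence $L_\sigma$ is coercive and has a minimizer $W_\sigma$.

The noise $(\mathrm{Id}-\Pi)x_i$ is centered and independent of $\Pi x_i$, given the captions and sources. Jensen's inequality gives $L_\sigma(W)\ge L_\sigma(W\Pi)$. The inequality is strict when $W\ne W\Pi$, because $\log(1+\sum_{j\ge2}e^{\xi_j})$ is strictly convex and the extra noise in $s_{12}-s_{11}$ is non-degenerate. Thus $W_\sigma=W_\sigma\Pi$.

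**The norm diverges.** Suppose $W_\sigma\to W$ along a sequence $\sigma\to0$. By continuity, $W$ minimizes $L_0$. At $\sigma=0$, adding $W^\sharp$ to $W$ changes every exponent in (1) by $\langle t_i,t_j\rangle-1\le0$, and the change is strict with positive probability. So $L_0(W+W^\sharp)<L_0(W)$, a contradiction. Hence $\|W_\sigma\|\to\infty$.

**The limiting direction.** By Jensen's inequality over all the noise,
$$H_0(W_\sigma)\le L_0(W_\sigma)\le L_\sigma(W_\sigma)\le L_\sigma(0)=2\log B .$$
Every limit point $\bar W$ of $W_\sigma/\|W_\sigma\|$ therefore has $H_0(\bar W)=0$. Define matrices $A_k$ by $A_kt=\bar W(\theta_kt^\top)$. By full support and continuity, for all unit vectors $t,t'$ and all sources $k,l$,
$$\langle A_kt,t'\rangle\le\langle A_kt,t\rangle,\qquad \langle A_lt',t\rangle\le\langle A_kt,t\rangle .$$

The first inequality says that $A_kt$ is a non-negative multiple of $t$ for every $t$. So $A_k=\mu_kI_r$ with $\mu_k\ge0$. The second inequality, at $t'=t$, shows that all $\mu_k$ equal a common value $\mu$.

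Thus $\bar W-\mu W^\sharp$ vanishes on the range of $\Pi$. It also vanishes on the kernel of $\Pi$, so $\bar W=\mu W^\sharp$. Since $\|\bar W\|=1$, we conclude that $\bar W=W^\sharp/\|W^\sharp\|$. ∎
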